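\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Asymptotic Insensitivity of Regenerative Systems to dependence between input streams that drift apart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system reads several input streams, each at a pace set by its own state. The $n$th entries of the streams form i.i.d.\ vectors with an arbitrary joint law; they may even coincide. Assume that with independent streams the system is regenerative, and that the length of a cycle and the amount of input it uses have moments of all orders. We show that on the event that the reading positions drift apart, the long run averages are those obtained with independent streams. If also the cycle length is not discrete and the streams are used at different mean rates, then the same holds for the limiting distribution. Equal rates are allowed when the gaps between the positions grow like a power of time.

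In particular, a stable open Jackson network whose throughputs differ from one another and from the total arrival rate keeps its product form limit under any dependence between the $n$th arrival and the $n$th services at the stations. For independent routing we characterize the networks whose queue length process is asymptotically unaffected by such dependence.
\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} Primary 60K05; Secondary 60K25, 90B15, 65C05.

\section{Introduction}
Queueing models are built from several input sequences, such as interarrival times, service times and routing decisions. Their steady state is usually derived with these sequences independent of one another. We ask what becomes of it when, for every $n$, the $n$th terms of the sequences are dependent.

Jacobovic and Kella \cite{jk17} found that dependence of this kind can vanish in the limit. They proved that regenerative processes whose $n$th cycles are dependent are asymptotically independent if their cycle lengths are nonarithmetic with different finite means. The reason is that at a late time the processes are in cycles with very different numbers. Those processes do not interact. Each reads its own sequence at its own pace, so its law is unaffected by the dependence.

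Here all the sequences feed one system, whose state decides how fast each is read. An entry about to be read from a slow sequence has a partner that was read earlier from a fast one. That partner has influenced everything since, including the current reading positions. The cycles of the system are thus in general neither independent nor identically distributed, and there is no renewal equation.

We show that the dependence vanishes all the same if the reading positions drift apart. Theorem~\ref{thm:averages} proves this for long run averages, when the cycles of the model with independent inputs have all moments. Theorem~\ref{thm:limit}, the main result, proves it for the limiting distribution. It requires in addition that the cycle length is not discrete, that the positions have asymptotic rates, and that positions with equal rates are polynomially far apart. Both theorems are in Section~\ref{sec:main}. In Section~\ref{sec:models} they are used to answer the questions raised by the three models below. Our reference for classical regenerative theory is \cite[Chapter VI]{a03}.

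\subsection{Jackson networks}\label{sec:jackson}
Take an open network of $d$ single server stations with unlimited waiting room, empty until the first customer arrives at time $0$. The $n$th customer enters at station $\zeta^0_n$ and the next one arrives $\sigma^0_n$ time units later. The $n$th service at station $i$ lasts $\sigma^i_n$, after which the customer moves to $\zeta^i_n$, which is a station or the exit. For $0\le i\le d$, the variable $\sigma^i_n$ is exponential with rate $\theta_i$ and independent of $\zeta^i_n$, and $P(\zeta^i_n=j)=p_{ij}$. The matrix $(p_{ij})_{1\le i,j\le d}$ has spectral radius less than one.

Let $V_i$ be the number of visits to station $i$ of a Markov route with these probabilities. Put $V_0=1$ and $\alpha_i=EV_i$, and assume that $\rho_i=\theta_0\alpha_i/\theta_i\in(0,1)$ for $1\le i\le d$. When all the variables are independent, the vector $Q(t)$ of queue lengths satisfies Jackson's formula \cite{j57}
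\begin{equation}\label{eq:product}
\lim_{t\to\infty}P\big(Q(t)=(n_1,\ldots,n_d)\big)=\prod_{i=1}^d(1-\rho_i)\rho_i^{n_i}\,.
\end{equation}

Now assume only that the vectors $\big((\sigma^i_n,\zeta^i_n)\big)_{0\le i\le d}$ are i.i.d.\ in $n$. For instance, one exponential variable may generate all the $n$th durations and one uniform variable all the $n$th destinations. Such dependence is known to change the steady state of a single queue \cite{c68} and of a tandem line \cite{b79}. Indeed, an M/M/1 queue with $\sigma^1_n=\rho_1\sigma^0_n$ never holds two customers. Are these networks typical, or does (\ref{eq:product}) survive in most networks?

\subsection{Status updating with blocking}\label{sec:status}
A source generates updates, the first at time $0$, with successive gaps $\tau_1,\tau_2,\ldots$. An update that finds the channel busy is dropped, and the $n$th transmission takes time $\sigma_n$. The pairs $(\tau_n,\sigma_n)$ are i.i.d.\ and positive, with all moments finite, and $\tau_1$ has a continuous distribution. As in \cite{jk17}, where a new update interrupts the old one instead, call the system {\em updated} when the most recent update has been delivered. How does the limiting probability of this event depend on the joint law of $(\tau_1,\sigma_1)$?

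\subsection{Simulation from one random number sequence}\label{sec:simulation}
A simulation program may obtain its input streams by starting one sequence of i.i.d.\ uniform variables at several offsets. In a long run every stream but the leading one reuses numbers that have already driven the system. Does the program still converge to the correct steady state?

For two separate simulations that share their streams, a loss of dependence when the positions drift apart was observed and explained heuristically in \cite{an12,ak15}. For deterministic positions such as $n,2n,\ldots,mn$, the relevant averages are the nonconventional sums of \cite{k10}. Automata with several adaptively moving heads on one sequence are studied in \cite{cgll26}, for the different purpose of predicting individual sequences.

\section{The main results}\label{sec:main}
Let $m\ge2$ and let $\xi_n=(\xi^1_n,\ldots,\xi^m_n)$, $n\ge1$, be i.i.d.\ with an arbitrary law $\lambda$ on a product of standard Borel spaces. We call $\xi^i_1,\xi^i_2,\ldots$ {\em stream} $i$. Its entry $\xi^i_n$ has {\em index} $n$ and law $\lambda_i$. For $h\in\mathbb{Z}_+^m$, let $\xi[h]$ be the $m$ streams with the first $h^i$ entries of stream $i$ removed, and put
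\[
|h|=\sum_ih^i\,,\qquad \Delta(h)=\min_{i\ne j}|h^i-h^j|\,.
\]

A {\em word} $w$ consists of $m$ finite strings of possible entries, one for each stream, not all empty. Its {\em shape} $\nu(w)\in\mathbb{Z}_+^m$ lists their lengths. It is a {\em prefix} of an $m$-tuple of sequences if each string begins the corresponding sequence. A {\em system} is a Borel set $\C$ of words, called {\em cycles}, such that no $m$-tuple of sequences has two prefixes in $\C$. This says only that the end of a cycle can be recognized from the entries read so far. Each cycle has a length $T(w)\in(0,\infty)$ and a right continuous path $\chi(s,w)$, $0\le s<T(w)$, in a metric space. The functions $T$ and $\chi$ are Borel, and we write $Z=|\nu|+T$.

The {\em reference model}, denoted by $P^*$ and $E^*$, is the one in which $\lambda$ is replaced by $\lambda_1\otimes\cdots\otimes\lambda_m$. The following assumptions concern this model only.
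\begin{description}
\item{(i)} Under $P^*$ the streams almost surely (a.s.) have a prefix $W\in\C$. All moments of $Z(W)$ are finite, and $a_i=E^*\nu^i(W)>0$ for every $i$.
\item{(ii)} Under $P^*$ the law of $T(W)$ is not concentrated on a countable set.
\end{description}

The {\em run} from a deterministic position $H_0\in\mathbb{Z}_+^m$ is defined as follows. Let $W_k$ be the prefix of $\xi[H_{k-1}]$ in $\C$; if there is none, the run stops. Put $Z_k=Z(W_k)$, $S_0=0$ and
\begin{align*}
H_k&=H_{k-1}+\nu(W_k)\,, & S_k&=S_{k-1}+T(W_k)\,,\\
H(t)&=H_{k-1}\,, & X(t)&=\chi(t-S_{k-1},W_k)\quad\text{for }S_{k-1}\le t<S_k\,.
\end{align*}
Under $P^*$ the $W_k$ are i.i.d., as is seen by conditioning on their shapes, so $X$ is regenerative. Let $X^*$ be its stationary version and let $\mu=E^*T(W)$. Then
\[
\pi(f)\equiv Ef(X^*(0))=\frac1\mu E^*\int_0^{T(W)}f(\chi(s,W))\,ds\,.
\]

\begin{definition}
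Let $\Delta_k$ be the least distance between two of the $m$ intervals $[H^i_{k-1},H^i_k]$. The streams {\em separate} if the run never stops and, for every $L$,
\[
\sum_{k\le n}Z_k1_{\{\Delta_k\le L\}}=o\Big(\sum_{k\le n}Z_k\Big)\qquad\text{as }n\to\infty\,.
\]
This event is denoted by $\E$.
\end{definition}
In particular, the streams separate if $\Delta_k\to\infty$, however slowly.

\begin{theorem}\label{thm:averages}
Assume (i). For every Borel $g$ on $\C$ such that $g/Z$ is bounded, a.s.\ on $\E$,
\[
\frac1n\sum_{k=1}^ng(W_k)\to E^*g(W)\,.
\]
Hence, a.s.\ on $\E$, $H^i(t)/t\to a_i/\mu$, and $t^{-1}\int_0^tf(X(s))\,ds\to\pi(f)$ for any given bounded Borel $f$.
\end{theorem}

\begin{theorem}\label{thm:limit}
Assume (i) and (ii). Let $\Omega_0$ be an event of positive probability on which the run never stops, $S_k\to\infty$, and $H^i(t)/t\to v_i$ for constants $v_i\in(0,\infty)$. Suppose that for some $\epsilon>0$ and every pair $i\ne j$ with $v_i=v_j$,
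\begin{equation}\label{eq:gap}
\lim_{\gamma\downarrow0}\limsup_{t\to\infty}P\Big(\inf_{|s-t|\le\gamma t}|H^i(s)-H^j(s)|<t^\epsilon\,\Big|\,\Omega_0\Big)=0\,.
\end{equation}
Then, conditionally on $\Omega_0$, the finite dimensional distributions of $X(t+\cdot)$ converge to those of $X^*$ as $t\to\infty$.
\end{theorem}

\subsection{Long run averages}
The position at which a cycle starts depends on entries that the cycle is about to read. We therefore bound the number of atypical cycles along all possible sequences of positions at once. The counting by dyadic size follows the treatment of greedy lattice animals in \cite{m02}, and Finner's inequality handles the reuse of variables, as for the read-$k$ families of \cite{glss15}.

Let $\lambda^k$ be the law of a word of shape $k$ with independent entries. A set $\W$ of words {\em occurs} at $(h,k)$ if the $m$ intervals $(h^i,h^i+k^i]$ are disjoint and the prefix of $\xi[h]$ of shape $k$ lies in $\W$. For disjoint intervals this has probability $\lambda^k(\W)$, whatever $\lambda$ is. A {\em chain below $M$} is a sequence of occurrences $(h_1,k_1),\ldots,(h_r,k_r)$ with $h_j+k_j\le h_{j+1}$ and $h_r\in[0,M]^m$.

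\begin{lemma}\label{lem:chain}
Let $\W_x$, $x=2,4,8,\ldots$, be Borel sets of words with
\[
\kappa_x\equiv\sum_k\lambda^k(\W_x)^{1/m}=o(x^{-2m-1})\,.
\]
Then a.s., for all large $x$ and all $M\ge1$, every chain of $\W_x$ below $M$ has at most $2M/x^2$ terms.
\end{lemma}

\begin{proof}
Suppose that events $E_1,\ldots,E_r$ are determined by subsets of a family of independent variables, and that no variable lies in more than $m$ of the subsets. Finner's inequality \cite{f92} states that $P(\bigcap_jE_j)\le\prod_jP(E_j)^{1/m}$. It applies to the occurrences in a prescribed chain, since each stream passes an index at most once.

Let $M$ be an integer and $r=\lceil M/x^2\rceil$. Count the choices of $h_1\le\cdots\le h_r$ and sum over the shapes. For large $x$, the probability that some chain below $M$ has $r$ terms is at most
\[
\binom{M+r}{r}^m\kappa_x^r\le\big(e^m(1+x^2)^m\kappa_x\big)^r\le x^{-r}\,.
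\]
The sum over $M=1,2,4,\ldots$ is at most $(2\log_2x+2)/x$, which is summable over $x=2,4,8,\ldots$. Apply the Borel--Cantelli lemma, and round a general $M$ up to a power of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:averages}]
Put $M_n=|H_0|+\sum_{k\le n}Z_k$. First take $\W_x=\{w\in\C|\,Z(w)\ge x\}$. Since $\lambda^k(\W_x)\le P^*(Z(W)\ge\max(x,|k|))$, assumption (i) makes $\kappa_x$ decay faster than every power of $x$. The cycles $k\le n$ with $\Delta_k>0$ and $Z_k\ge x$ form a chain below $M_n$. So, a.s.\ on $\E$, for every large dyadic $x$,
\begin{equation}\label{eq:ui}
\sum_{k\le n}Z_k1_{\{Z_k\ge x\}}\le\sum_{j\ge0}2^{j+1}x\,\frac{2M_n}{(2^jx)^2}+o(M_n)=\frac{8M_n}{x}+o(M_n)\,.
\end{equation}
Thus $M_n\le nx+8M_n/x+o(M_n)$, which gives $M_n=O(n)$. It follows that for each $L$ only $o(n)$ of the first $n$ cycles have $\Delta_k\le L$. Moreover, (\ref{eq:ui}) allows us to truncate $g$, so we may assume that $|g|\le1$ and $E^*g(W)=0$.

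Now let $\W_x$ consist of the concatenations of $x$ cycles $w_1,\ldots,w_x$ with $\sum_j|\nu(w_j)|\le x^2$ and $|\sum_jg(w_j)|\ge x^{2/3}$. Hoeffding's inequality under $P^*$ gives
\[
\kappa_x\le(1+x^2)^m\big(2\exp(-x^{1/3}/2)\big)^{1/m}\,,
\]
so Lemma~\ref{lem:chain} applies again. Split the first $n$ cycles into blocks of $x$ cycles and a remainder. At most $M_n/x^2$ blocks read more than $x^2$ entries, and $o(n)$ blocks begin with a cycle having $\Delta_k\le x^2$. In every other block the streams read disjoint intervals. Those among them in which the sum of $g$ is at least $x^{2/3}$ in absolute value form a chain below $M_n$. Therefore
\[
\Big|\sum_{k\le n}g(W_k)\Big|\le nx^{-1/3}+\frac{3M_n}{x}+o(n)\,.
\]
Divide by $n$, let $n\to\infty$ and then $x\to\infty$. The last two claims follow by taking for $g$ the functions $\nu^i$, $T$ and $\int_0^{T(\cdot)}f(\chi(s,\cdot))\,ds$.
\end{proof}

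\subsection{The limiting distribution}
The proof of Theorem~\ref{thm:limit} has two parts. A union bound over positions shows that the average of $f(X)$ over $[t,t+\ell]$ is close to $\pi(f)$, where $\ell$ is a small power of $t$. The harder part is to show that the law of $X(t)$ barely changes when $t$ moves by at most $\ell$. Changing a single $\xi_n$ may alter the whole subsequent run. We shall find many indices whose entries can be changed so that no cycle up to time $t$ changes its shape, while the elapsed time does change.

Let $\F$ be a finite family of nonnegative Borel functions $g$ on $\C$ with $g/Z$ bounded, containing $T,\nu^1,\ldots,\nu^m$. Call a position $h$ {\em $\ell$-regular} if the run from $h$ has at least $\ell^4$ cycles and these satisfy
\[
\Big|\sum_{k\le n}g(W_k)-nE^*g(W)\Big|\le(n+\ell)^{2/3}\qquad\text{for all }n\le\ell^4,\ g\in\F\,.
\]
Put $\bar a=1+\max_ia_i$.

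\begin{lemma}\label{lem:regular}
Assume (i). For every $p$, the probability that $h$ is not $\ell$-regular is $O(\ell^{-p})$, uniformly in $h$ with $\Delta(h)\ge\bar a\ell^4$ and in $\lambda$ with the given marginals.
\end{lemma}

\begin{proof}
Under $P^*$ the centered sum has $2q$th moment $O(n^q)$ for every integer $q\ge1$. So each inequality fails with probability $O(\ell^{-q/3})$, and the bound holds under $P^*$. For large $\ell$, the first $\ell^4$ cycles of a regular run use at most $\bar a\ell^4$ entries of each stream. Regularity is therefore determined by the first $\lfloor\bar a\ell^4\rfloor$ entries of each stream of $\xi[h]$. These have distinct indices, so their law under $P$ is the same as under $P^*$.
\end{proof}

For $w\in\C$ and $1\le r\le\nu^i(w)$, let $w^{i,r,z}$ be $w$ with the $r$th entry of its $i$th string replaced by $z$, and define
\[
q_{i,r}(w,\eta)=\lambda_i\big\{z\,\big|\,w^{i,r,z}\in\C,\ |T(w^{i,r,z})-T(w)|\le\eta\big\}\,.
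\]
This decreases to $q_{i,r}(w,0)$ as $\eta\downarrow0$. Call stream $i$ a {\em clock} if for some $r_i$, which we then fix,
\[
p_i\equiv P^*\big(\nu^i(W)\ge r_i,\ q_{i,r_i}(W,0)=0\big)>0\,.
\]
Let $I$ be the set of clocks.

\begin{lemma}\label{lem:clock}
Under (i) and (ii), $I$ is not empty.
\end{lemma}

\begin{proof}
Suppose it is empty. Draw a word $w$ from $\lambda^k$ and replace its entries, one after another, by independent copies. From almost every word in $\C$, any one replacement has a positive probability of producing a cycle of the same length. Each replacement preserves $\lambda^k$, so from almost every word it avoids any given null set. By backward induction over the replacements, for almost every $w\in\C$ there is a positive probability that all of them produce cycles of length $T(w)$. The final word is independent of $w$, so $T(w)$ is an atom of the law of $T(W)$. As this holds for every shape $k$, it contradicts (ii).
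\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $f$ be continuous with $0\le f\le1$. In Steps 1--6 we prove that
\begin{equation}\label{eq:goal}
\limsup_{t\to\infty}E[f(X(t));\Omega_0]\le\pi(f)P(\Omega_0)\,.
\end{equation}
Applied also to $1-f$, this gives the convergence of $X(t)$. We may take $\epsilon<1$, and then (\ref{eq:gap}) holds for all pairs $i\ne j$. Since $H(t)=H_k$ on $[S_k,S_{k+1})$, both $H^i_k/S_k$ and $H^i_k/S_{k+1}$ tend to $v_i$ on $\Omega_0$. Hence
\begin{equation}\label{eq:ratio}
S_{k+1}/S_k\to1\quad\text{and}\quad H^i_{k+1}/H^i_k\to1\quad\text{on }\Omega_0\,.
\end{equation}

\step{Step 1: labels.}
Put $c=\frac14\min_{i\in I}p_i/a_i$. For an integer $K$, call a cycle $w$ {\em tame} if $Z(w)\le K$ and $q_{i,r}(w,0)\ge1/K$ for all $i\notin I$ and $r\le\nu^i(w)$. By the definition of $I$, under $P^*$ the cycle $W$ is a.s.\ tame for all large $K$. Fix $K$ so that
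\begin{equation}\label{eq:tame}
\sum_{i=1}^m\frac{1}{a_i}E^*[\nu^i(W);\,W\text{ is not tame}]\le c\,.
\end{equation}
Fix $\delta>0$, let $R=2^m(K+1)^m(K/\delta+1)$, and choose $\beta>0$ with
\begin{equation}\label{eq:beta}
(R^m\beta)^{c/(4K)}\le1/4\,.
\end{equation}
For $i\in I$, call $w$ {\em $i$-diffuse} if $\nu^i(w)\ge r_i$ and $q_{i,r_i}(w,\eta)\le\beta/(2K^m)$. Here $\eta>0$ is so small that $P^*(W\text{ is $i$-diffuse})\ge p_i/2$ for each $i\in I$.

The {\em label} of a cycle records its shape, the integer $\lfloor T/\delta\rfloor$, whether it is tame, and for which $i$ it is $i$-diffuse. There are countably many labels, and tame cycles have at most $R$ of them. Note that $R$ does not depend on $\beta$ or $\eta$.

Define
\[
F(s,w)=\begin{cases}\sup_{0\le r\le m\delta}f(\chi(s+r,w)) & \text{if }s+m\delta<T(w)\,,\\ 2 & \text{otherwise,}\end{cases}
\]
and $g_\delta(w)=\int_0^{T(w)}F(s,w)\,ds$. Write $F(t)=F(t-S_{k-1},W_k)$ for $S_{k-1}\le t<S_k$. Right continuity and dominated convergence give
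\begin{equation}\label{eq:delta}
\lim_{\delta\downarrow0}E^*g_\delta(W)/\mu=\pi(f)\,.
\end{equation}
Let $\F$ consist of $T$, $g_\delta$ and the functions $\nu^i$, $\nu^i1_{\{\text{not tame}\}}$ and $1_{\{i\text{-diffuse}\}}$. Finally, set
\[
\ell=\lfloor t^{\epsilon/5}\rfloor\,,\qquad L=\ell^3\,.
\]
The error terms below refer to $t\to\infty$ with all these constants fixed.

\step{Step 2: conditionally independent entries.}
For $b\ge1$ consider the window of indices $B_b=\{bL+1,\ldots,(b+1)L\}$. Let $k_b$ be the first $k$ with $\max_{i\in I}H^i_k\ge(b+1)L$. If $k_{b+1}$ exists, let $\Lambda_b$ be the sequence of labels of $W_1,\ldots,W_{k_{b+1}}$ and let $\Theta_b=[S_{k_b},S_{k_{b+1}})$. The time intervals $\Theta_b$ are disjoint. Call $n\in B_b$ {\em usable} if, among these $k_{b+1}$ cycles,
\begin{description}
\item{(a)} every cycle that reads index $n$ is tame, has number at most $k_b$, and reads indices in $B_b$ from one stream only;
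\item{(b)} index $n$ is read from exactly one clock $i$, and this is the $r_i$th entry of the $i$th string of an $i$-diffuse cycle.
\end{description}
Let $J_b$ consist of the first usable index and every $K$th usable index after it. If $k_{b+1}$ does not exist, give $\Lambda_b$ a special value and let $J_b$ be empty. The set $J_b$ is a function of $\Lambda_b$. By (a), none of the $k_{b+1}$ cycles reads two members of $J_b$.

Let $\G_b$ be generated by $\Lambda_b$ and the vectors $\xi_n$, $n\notin J_b$. Fix a sequence of labels $\Lambda$, with associated set $J$. It prescribes the positions $H_k$. The event $\{\Lambda_b=\Lambda\}$ says that each word between two consecutive prescribed positions is a cycle with the prescribed label. Each of these conditions involves at most one $\xi_n$ with $n\in J$. So, once the $\xi_n$ with $n\notin J$ are fixed, the event is either empty or of the form
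\begin{equation}\label{eq:box}
\bigcap_{n\in J}\{\xi_n\in\Gamma_n\}\,,
\end{equation}
where the sets $\Gamma_n$ depend only on $\Lambda$ and the fixed vectors. Consequently, given $\G_b$, the vectors $\xi_n$, $n\in J_b$, are independent with laws $\lambda(\cdot\,|\,\Gamma_n)$. Call $n\in J_b$ {\em free} if $\lambda(\Gamma_n)\ge\beta$.

\step{Step 3: few members of $J_b$ fail to be free.}
Fix $D\subset B_b$ and condition on the $\xi_n$ with $n\notin D$. Consider the values of $\Lambda_b$ that can be attained by varying the remaining vectors and for which $D\subset J_b$. For each value, list in order the labels of the cycles that read an index in $D$. This is a list of at most $m|D|$ tame labels.

Take two different such values. Neither is an initial part of the other, because $k_{b+1}$ is a first passage time of the shapes. So there is a first cycle at which they differ, and it starts at the same position in both runs. If in one run it read no index of $D$, it would also be a prefix at that position in the other run, and the two cycles would coincide. It therefore appears in both lists, at the same place and with different labels. Hence there are at most $R^{m|D|}$ values.

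By (\ref{eq:box}), each value has conditional probability $\prod_{n\in D}\lambda(\Gamma_n)$. Thus
\[
P(D\subset J_b\text{ and no member of $D$ is free})\le(R^m\beta)^{|D|}\,.
\]
There are $2^L$ subsets of $B_b$, so (\ref{eq:beta}) gives
\begin{equation}\label{eq:free}
P\big(\text{at least $cL/(4K)$ members of $J_b$ are not free}\big)\le2^{-L}\,.
\end{equation}

\step{Step 4: the window belonging to time $t$.}
Let $G_b$ be the event that $k_{b+1}$ exists, $J_b$ has at least $cL/(4K)$ free members, and $\Theta_b$ has length $|\Theta_b|\ge\mu L/\bar a$. By (a), the cycles that make up $\Theta_b$ read no member of $J_b$. They are thus $\G_b$-measurable, and $G_b\in\G_b$. We claim that
\begin{equation}\label{eq:good}
P\Big(\Omega_0\setminus\bigcup_{b\ge1}\big(G_b\cap\{t\in\Theta_b\}\big)\Big)\to0\,.
\end{equation}

On $\Omega_0$, for large $t$, let $b$ be the number with $t\in\Theta_b$. Then $bL/t\to v\equiv\max_{i\in I}v_i$. For each stream $i$, let $j_i$ be the last $k$ with $H^i_k\le bL$. By (\ref{eq:ratio}), $S_{j_i}/t\to v/v_i$. Apply (\ref{eq:gap}) at the deterministic times $t$ and $vt/v_i$. With conditional probability tending to one, each of the positions
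\begin{equation}\label{eq:points}
H(t),\ H_{j_1},\ldots,H_{j_m}
\end{equation}
lies in $[0,t^2]^m$ and has $\Delta\ge\bar a\ell^4$. By Lemma~\ref{lem:regular} and a union bound, with probability tending to one {\em all} positions with these two properties are $\ell$-regular. Likewise, the event in (\ref{eq:free}) occurs for none of the first $t^2$ windows. We show that these facts imply $G_b$ when $t$ is large.

From each position in (\ref{eq:points}), the sum of $g\in\F$ over the next $n=O(L)$ cycles is $nE^*g(W)+o(L)$. In particular $H^i_{j_i}=bL-o(L)$. Stream $i$ then crosses $B_b$ in $L/a_i+o(L)$ cycles, and crosses $B_{b+1}$ in $L/a_i+o(L)$ further cycles. Every other stream starts at distance at least $\ell L$ from it and moves by $O(L)$, so it reads nothing in $B_b$ during either crossing. Thus every cycle that reads indices in $B_b$ reads them from one stream only. By (\ref{eq:tame}), at most $cL+o(L)$ indices of $B_b$ are read by a cycle that is not tame.

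Now let $i$ be a clock with the least $j_i$. After cycle $j_i$ the other clocks are at positions at most $bL$, so they do not reach $B_b$ during the two crossings of stream $i$. Hence $k_b$ and $k_{b+1}$ are the cycles in which stream $i$ completes these crossings, and
\[
|\Theta_b|=\mu L/a_i+o(L)\ge\mu L/\bar a\,.
\]
No cycle with number in $(k_b,k_{b+1}]$ reads an index in $B_b$. At least $2cL-o(L)$ of the cycles $j_i+1,\ldots,k_b$ are $i$-diffuse. Each of these, apart from cycles $j_i+1$ and $k_b$, supplies a different index of $B_b$ satisfying (b). So at least $cL-o(L)$ indices are usable, and $|J_b|\ge cL/(2K)$. At least $cL/(4K)$ members of $J_b$ are therefore free. This proves (\ref{eq:good}).

\step{Step 5: shifting time.}
Work on $G_b$, conditionally on $\G_b$. For $n\in J_b$, let $Y_n$ be the total length of those among the first $k_b$ cycles that read index $n$. The $Y_n$ are independent, and $S_{k_b}-\sum_{n\in J_b}Y_n$ is constant. Since the labels are fixed, each $Y_n$ ranges over an interval of length at most $m\delta$.

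Let $n$ be free and let $\xi_n$ vary in $\Gamma_n$. In each cycle contributing to $Y_n$ exactly one entry varies. If this entry is not from a clock, tameness shows that every value taken by the length of the cycle is taken on a set of entries of measure at least $1/K$. So there are at most $K$ such values. The remaining cycle is diffuse, so its length lies in any given interval of length $\eta$ on a subset of $\Gamma_n$ of $\lambda$-measure at most $\beta/(2K^m)$. Therefore, for every $y$,
\[
P(y\le Y_n\le y+\eta\,|\,\G_b)\le\frac{K^{m-1}}{\lambda(\Gamma_n)}\cdot\frac{\beta}{2K^m}\le\frac12\,.
\]

We now use an approximate form of Ornstein's coupling (see \cite{t00}). Let $(Y'_n)$ be a conditionally independent copy of $(Y_n)$. The differences $Y'_n-Y_n$ are independent, symmetric and bounded by $m\delta$. For free $n$ their variance is at least $\eta^2/8$, so their sum $\Sigma$ has variance at least a constant times $L$. Let $0<u\le\ell$. The first partial sum to reach $u$, if there is one, lies in $[u,u+m\delta]$. By the symmetry of the later terms and the Berry--Esseen inequality,
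\[
P(\text{a partial sum reaches }u\,|\,\G_b)\ge P(|\Sigma|>u+m\delta\,|\,\G_b)\ge1-O(\ell^{-1/2})\,,
\]
with a deterministic constant that does not depend on $b$ or $u$. Use $Y'_n$ up to and including the term at which $u$ is reached, and $Y_n$ afterwards. Each choice depends only on earlier terms, so the resulting sequence has the law of $(Y_n)$. We obtain a variable $\tilde S$ with the conditional law of $S_{k_b}$ such that $\tilde S-S_{k_b}\in[u,u+m\delta]$ with probability $1-O(\ell^{-1/2})$.

Let $\phi_b(s)=f(X(S_{k_b}+s))$ for $0\le s<|\Theta_b|$, and $\phi_b(s)=0$ otherwise. This function is $\G_b$-measurable. The coupling gives, on $G_b$,
\begin{equation}\label{eq:shift}
E[\phi_b(t-S_{k_b})\,|\,\G_b]\le E\Big[\sup_{0\le r\le m\delta}\phi_b(t+u+r-S_{k_b})\,\Big|\,\G_b\Big]+O(\ell^{-1/2})1_{N_b}\,,
\end{equation}
where $N_b=G_b\cap\{P(t\in\Theta_b\,|\,\G_b)>0\}$. The indicator may be inserted because the left side vanishes on $G_b\setminus N_b$.

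Given $\G_b$, the variable $S_{k_b}$ ranges over an interval of length at most $m\delta L$. So a.s.\ on $N_b$ the interval $\Theta_b$ is within distance $m\delta L$ of $t$. These intervals are disjoint and have length at least $\mu L/\bar a$. Hence $\sum_b1_{N_b}$ is a.s.\ bounded by a constant.

\step{Step 6: averaging.}
Let $\Omega_1$ be an event determined by finitely many $\xi_n$. Since $J_b\subset(L,\infty)$, for large $t$ it belongs to every $\G_b$. Integrate (\ref{eq:shift}) over $\Omega_1\cap G_b$ and sum over $b$. The sum
\[
\sum_b1_{G_b}\sup_{0\le r\le m\delta}\phi_b(t+u+r-S_{k_b})
\]
has at most two nonzero terms, and at most one if no cycle ends in $(t+u,t+u+m\delta]$. So it is at most $2$, and on $\Omega_0$ it is at most $F(t+u)$. Together with (\ref{eq:good}) this yields, uniformly in $0<u\le\ell$,
\[
E[f(X(t));\Omega_0]\le E[F(t+u);\Omega_0]+3P(\Omega_0\triangle\Omega_1)+o(1)\,.
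\]
Average over $u$. By Step 4, $H(t)$ is $\ell$-regular with conditional probability tending to one. In that case the first $\lfloor\ell/\mu\rfloor$ cycles from $H(t)$ occupy an interval whose endpoints are within $O(\ell^{2/3})$ of $t$ and $t+\ell$, and
\[
\frac1\ell\int_0^\ell F(t+u)\,du=\frac{E^*g_\delta(W)}{\mu}+O(\ell^{-1/3})\,.
\]
Let $t\to\infty$, then make $P(\Omega_0\triangle\Omega_1)$ small, and finally let $\delta\downarrow0$. By (\ref{eq:delta}) we obtain (\ref{eq:goal}).

\step{Step 7: several times.}
Let $0\le s_1<\cdots<s_j$. Form a new system whose cycles are concatenations of $n$ old ones. Its state at time $t$ is $(X(t+s_1),\ldots,X(t+s_j))$ if $t$ and $t+s_j$ are in the same new cycle, and an isolated extra point otherwise. It satisfies (i) and (ii). By (\ref{eq:ratio}) its position at time $t$ is $H(t')$ with $t'/t\to1$, so the other hypotheses hold as well. Its state therefore converges in distribution to the long run law in its reference model. That law gives the extra point mass at most $s_j/(n\mu)$, and it is within this total variation distance of the law of $(X^*(s_1),\ldots,X^*(s_j))$. Letting $n\to\infty$ completes the proof.
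\end{proof}

When the mean rates differ, separation is all that has to be checked. It can also be made as likely as we wish by the choice of the initial position.

\begin{corollary}\label{cor:distinct}
Assume (i) and (ii), and let $a_1,\ldots,a_m$ be distinct. Up to a null set, $\E$ is the event that the run never stops and $H^i_k/k\to a_i$ for all $i$. If $P(\E)>0$ then, conditionally on $\E$, the finite dimensional distributions of $X(t+\cdot)$ converge to those of $X^*$.
\end{corollary}

\begin{proof}
If $H^i_k/k\to a_i$ for all $i$, then $\Delta_k\to\infty$. The converse follows from Theorem~\ref{thm:averages}, which also gives the hypotheses of Theorem~\ref{thm:limit} with the distinct rates $v_i=a_i/\mu$.
\end{proof}

\begin{corollary}\label{cor:offset}
Assume (i), let $a_1,\ldots,a_m$ be distinct, and let $H^i_0=\lfloor sa_i\rfloor$ for an integer $s$. Then $P(\E)=1-O(s^{-p})$ for every $p$, uniformly over all joint laws $\lambda$ with the given marginals.
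\end{corollary}

\begin{proof}
Let $\gamma=\frac13\min_{i\ne j}|a_i-a_j|$ and $\ell_n=\lfloor n^{1/5}\rfloor$. Let $D_n$ be the set of positions $h$ with $|h^i-na_i|\le\gamma n$ for all $i$. It has $O(n^m)$ members, all with $\Delta(h)\ge\gamma n$. By Lemma~\ref{lem:regular}, with probability $1-O(s^{-p})$ every member of $D_n$ is $\ell_n$-regular, for every $n\ge s$.

On this event, for large $s$, the $\ell_n^4$ cycles following a position in $D_n$ lead to a position in $D_{n+\ell_n^4}$. Each of them has $\Delta_k\ge\gamma n-\bar a\ell_n^4$. Since $H_0\in D_s$, the run never stops and $\Delta_k\to\infty$.
\end{proof}

\section{The three models revisited}\label{sec:models}

\subsection{Jackson networks}
We use the notation of Subsection~\ref{sec:jackson}, with streams $\xi^i_n=(\sigma^i_n,\zeta^i_n)$, $0\le i\le d$. Let $Q^*$ be the stationary queue length process of the classical network.

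\begin{theorem}\label{thm:jackson}
(a) If $\alpha_0,\ldots,\alpha_d$ are distinct, then for every joint law of the $\xi^i_1$ the finite dimensional distributions of $Q(t+\cdot)$ converge to those of $Q^*$. In particular (\ref{eq:product}) holds.

(b) The finite dimensional distributions converge to those of $Q^*$ for every joint law with independent $\zeta^0_1,\ldots,\zeta^d_1$ if and only if
\begin{equation}\label{eq:visits}
P(V_i\ne V_j)>0\qquad\text{for all }0\le i<j\le d\,.
\end{equation}
\end{theorem}

Thus, with independent routing, dependence can matter in the limit only if there are two streams that every customer uses equally often. This is the case in the single queue and in the tandem line.

\medskip
\begin{proof}
Let $A_n$ be the arrival epoch of customer $n$. Admit only the first $n$ customers. Let $\Phi^i_n$ be the number of entries of stream $i$ that they use, and let $D_n$ be the time at which the last of them leaves. Customer $n+1$ finds the network empty exactly when $D_n\le A_{n+1}$. We use two pathwise facts about networks with fixed service and routing sequences \cite{bf94}.
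\begin{itemize}
\item $\Phi_n$ does not depend on the arrival epochs or the service times. It can thus be found by routing the customers one at a time.
\item $D_n$ is a nondecreasing function of the arrival epochs.
\end{itemize}

Let $R_{ij}(x)$ be the number of $r\le x$ with $\zeta^i_r=j$. While the $n$ customers are being routed, the numbers $x^i$ of used entries satisfy $x^0\le n$ and $x^j\le\sum_{i=0}^dR_{ij}(x^i)$ for $j\ge1$, with equality once all have left. We have $R_{ij}(x)/x\to p_{ij}$ a.s., and the routing matrix has spectral radius less than one. It follows that $\Phi_n$ is finite and that $\Phi^i_n/n\to\alpha_i$ a.s. With independent routing, $\Phi_n$ is a random walk whose steps are distributed like $(V_0,\ldots,V_d)$.

In Steps 1--3 we assume either that the $\alpha_i$ are distinct, or that routing is independent and (\ref{eq:visits}) holds. We must first show that the network empties often enough.

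\step{Step 1: batches.}
Fix an integer $b$. Consider the auxiliary system whose cycles are the words used by $b$ customers routed one at a time, with $T$ the sum of all durations in the word. It satisfies (i), and its positions are $\Phi_{rb}$. We claim that its streams separate a.s. For distinct $\alpha_i$ this is clear.

In the other case, each $\Phi^i_n-\Phi^j_n$ is an integer random walk whose step is not identically zero. It therefore spends a vanishing fraction of its time in any bounded set. Recall that an integrable i.i.d.\ sequence a.s.\ has partial sums $o(n)$ along every set of density zero. The shapes of the batches are i.i.d.\ and integrable, so the batches with $\Delta_r\le L$ have density zero and use a set of indices of density zero in each stream. The durations within one stream are also i.i.d., so these batches contribute $o(n)$ to $\sum_{r\le n}Z_r$. This proves the claim, and Theorem~\ref{thm:averages} applies to the batches.

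\step{Step 2: the network empties.}
Let $u>0$. Feed one batch to an empty network, starting at time $0$, but hold until time $u$ the customers who are due earlier. Let $\psi$ be the positive part of the last departure time minus the sum of the $b$ interarrival times. Call the batch {\em successful} if a customer due after time $u$ finds the network empty. Both notions depend only on the word of the batch, and $\psi\le(u+1)Z$.

Let $\psi_0$ be the value of $\psi$ without holding. By the two pathwise facts, $\psi\le\psi_0+u$, and $\psi=\psi_0$ for a successful batch. The classical network is exponentially ergodic \cite{fmms93} and has bounded rates. So the length of its busy cycle and the number of events in it have all moments. Under $P^*$, $\psi_0$ is at most the total service time in the busy cycle containing customer $b$, hence at most $d$ times the length of that cycle. Summing over the customer who starts the cycle gives $E^*\psi_0\le C_0$ for all $b$. Here $C_0$ is $d$ times the expected product of the length of a busy cycle and its number of customers.

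Take $u=8C_0$. The classical network is recurrent, so we can choose $b$ with $P^*(\text{not successful})\le1/8$. Then $E^*\psi\le u/4$.

Return to the dependent model. Let $\psi_r$ be the value of $\psi$ for batch $r$, and put $U_0=0$ and $U_r=(D_{rb}-A_{rb+1})^+$. Hold the customers of batch $r$ as above and delay them all by a further $(U_{r-1}-u)^+$. They then arrive after all earlier customers have left, so monotonicity gives
\[
U_r\le(U_{r-1}-u)^++\psi_r\,.
\]
By Step 1 the averages of the $\psi_r$ converge to $E^*\psi<u$. Iterating the inequality therefore gives $U_r=o(r)$. Summing it gives, for every $\gamma>0$,
\[
u\,\#\{n<r\le(1+\gamma)n\,|\,U_{r-1}>u\}\le U_n+\sum_{n<r\le(1+\gamma)n}\psi_r\le\frac{u\gamma n}{4}+o(n)\,.
\]
Also, at most $\gamma n/8+o(n)$ batches in this range are not successful. So for all large $n$ the range contains a successful batch with $U_{r-1}\le u$. By monotonicity, one of its customers finds the actual network empty. Hence there are a.s.\ infinitely many busy cycles, and the number $n_k$ of customers in the first $k$ of them satisfies $n_{k+1}/n_k\to1$.

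\step{Step 3: the limit.}
Now take the system whose cycles are the busy cycles, from one arrival to an empty network to the next, with path $Q$. We have seen that it satisfies (i). Its cycle length is a partial sum of the $\sigma^0_n$ and so has no atoms, which gives (ii). By Step 2, $H(t)=\Phi_{n(t)}$ with $n(t)/t\to\theta_0$ a.s. Thus $v_i=\theta_0\alpha_i$.

If $\alpha_i=\alpha_j$, then $\Phi^i_n-\Phi^j_n$ is a centered random walk with finite positive variance. Donsker's theorem gives (\ref{eq:gap}) with $\epsilon=1/4$, since the probability that Brownian motion has a zero in $[1-2\gamma,1+2\gamma]$ vanishes as $\gamma\downarrow0$. Theorem~\ref{thm:limit} now proves (a) and the sufficiency in (b).

\step{Step 4: necessity.}
Suppose that $V_i=V_j$ a.s.\ for some $i<j$. Take $\theta_i\sigma^i_n=\theta_j\sigma^j_n$, with everything else independent. Let $\omega_k$ be the busy time of station $k$ during $[t,t+1]$, and put $\omega_0=1$. For $0<h<1$ consider the event
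\[
O_t=\{Q(t)=Q(t+1)=0,\ Q(t+h)\ne0,\ Q(t+1+h)\ne0\}\,.
\]
On $O_t$, streams $i$ and $j$ use the same indices during $[t,t+1]$. If $i\ge1$, this gives $\theta_i\omega_i=\theta_j\omega_j$. If $i=0$, then $\theta_j\omega_j/\theta_0$ is the time from the first arrival after $t$ to the first arrival after $t+1$. In both cases
\[
|\theta_i\omega_i-\theta_j\omega_j|\le\theta_0h\quad\text{on }O_t\,.
\]
The mixed moments of the bounded vector $(\omega_i,\omega_j,1_{O_t})$ are integrals of finite dimensional probabilities. So convergence to $Q^*$ would force the same inequality for $Q^*$. For small $h$, however, $Q^*$ violates it with positive probability. Indeed, let a single customer pass during the unit interval and let all its services be short, except, if $i\ge1$, for one of length about $1/2$ at station $i$.
\end{proof}

\subsection{Status updating with blocking}
In the model of Subsection~\ref{sec:status} take $\xi_n=(\tau_n,\sigma_n)$. A cycle runs from the start of one transmission to the start of the next. It reads one transmission time, and it reads gaps until their sum is at least that time. Assumptions (i) and (ii) hold and the run never stops. The difference $H^1_k-H^2_k$ is the number of updates dropped so far, and $\Delta_{k+1}\ge H^1_k-H^2_k-1$.

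Suppose that $P(\sigma_1>\tau_1)>0$. Then $P(\tau_1<y<\sigma_1)>0$ for some $y$, so also $P(\sigma_1>\tau_2)>0$ and $a_1>a_2=1$. For every $j\ge0$ we have $\sigma_n>\tau_{n+j}$ infinitely often, so the number of dropped updates cannot remain equal to $j$. Hence $P(\E)=1$. A cycle spends time $(\tau-\sigma)^+$ in the updated state, where $\tau$ is its first gap and $\sigma$ its transmission time. Corollary~\ref{cor:distinct} gives
\[
\lim_{t\to\infty}P(\text{the system is updated at time }t)=\frac{E^*(\tau_1-\sigma_1)^+}{E^*T(W)}\,,
\]
which depends on the marginal laws only. For exponential gaps of rate $\theta$ it equals $Ee^{-\theta\sigma_1}/(1+\theta E\sigma_1)$.

If instead $\sigma_1\le\tau_1$ a.s., nothing is ever dropped and the limit is $1-E\sigma_1/E\tau_1$. For exponential gaps and $\sigma_n=c\tau_n$, the limit is thus $1-c$ when $c\le1$ and $(1+c)^{-2}$ when $c>1$. The $a_i$ are distinct in both cases, so the conditioning on $\E$ cannot be removed from Corollary~\ref{cor:distinct}.

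\subsection{Simulation from one random number sequence}
For the model of Subsection~\ref{sec:simulation}, let $\xi^1_n=\cdots=\xi^m_n$ be the $n$th uniform variable and let $H_0$ be the vector of offsets. Suppose that the simulated system satisfies (i) and (ii), that the $a_i$ are distinct, and that $H^i_0=\lfloor sa_i\rfloor$. By Corollary~\ref{cor:offset}, the streams separate outside an event whose probability decays faster than every power of $s$. When they do, both the time averages and the limiting distribution are exactly correct, although every number beyond the largest offset is eventually used $m$ times. No monotonicity or product form is needed, so finite buffers, priorities and state dependent routing are allowed. The cycles may still be dependent, and we make no claim about the usual regenerative confidence intervals.

\begin{remark}{\rm
For processes that do not interact, \cite{jk17} needs only finite means and nonarithmetic cycle lengths, and it does not require a common regeneration epoch. That theorem is therefore not a special case of ours. We do not know whether Corollary~\ref{cor:distinct} remains true when (i) is weakened to finite means, or when the cycle length is discrete but nonarithmetic.}
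\end{remark}

\end{document}
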